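# Collapse of the Minimizing Forecast under the Energy Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy score is minimized by the true distribution. In practice its spread term is often under-weighted, or the model cannot match some moments. This work describes the resulting minimizer, over all distributions, when the truth has large effective dimension. If the spread term loses a fixed fraction $\varepsilon$ of its weight, the minimizer collapses onto a set whose dimension is at most one more than the number of modes above an explicit level. Under sign symmetry the other modes receive exactly zero variance, and the covariance follows a reverse water-filling law. Under any restriction on low order moments, the minimizer either matches these moments to exponential accuracy or is singular. For a standard Gaussian in large odd dimension $d$, it is singular when $\varepsilon\ge e^{-cd}$ and close to the truth in total variation when $\varepsilon\le e^{-Cd\log d}$.

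## 1 Introduction

Consider a forecaster who issues independent members $X^{(1)},\dots,X^{(N)}\in\mathbb R^d$ and then observes $y$. The standard ensemble energy score [11, 14] is
$$\frac1N\sum_i|X^{(i)}-y|-\frac1{2N^2}\sum_{i,j}|X^{(i)}-X^{(j)}|.$$
If the observation is a draw of $Y$, the expected score is
$$J_\varepsilon(X):=\mathbb E|X-Y|-\frac{1-\varepsilon}2\,\mathbb E|X-X'|\tag{1}$$
with $\varepsilon=1/N$. Here $X$ and $Y$ are independent with finite means, and primes denote independent copies. The fair score [10] has $\varepsilon=0$. Positive values are also chosen on purpose, in generative modeling [3, 8] and, for scalar outputs, in weather forecasting [13].

The squared energy distance [18] is
$$\mathcal D^2(X,Y):=\mathbb E|X-Y|-\tfrac12\mathbb E|X-X'|-\tfrac12\mathbb E|Y-Y'|=\frac1{c_d}\int\frac{|\mathbb Ee^{i\omega\cdot X}-\mathbb Ee^{i\omega\cdot Y}|^2}{|\omega|^{d+1}}\,d\omega,\tag{2}$$
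where $c_d=\mathrm{Vol}(\mathbb S^d)$. Up to a constant, $J_\varepsilon=\mathcal D^2+\frac\varepsilon2\mathbb E|X-X'|$. So the minimizer $X_\varepsilon$ of (1) is also the best forecast under the *fair* score among those whose spread does not exceed its own.

Langmore [15] asked what the minimizing forecast gives up when it cannot equal the truth. His expansion shows that errors in the mean cost more than errors in the covariance. We study the minimizer itself, with no parametric form imposed. With $\Sigma=\mathrm{Cov}(Y)$, Theorem 3.1 shows for sign-symmetric $Y$ that, roughly,
$$\mathrm{Cov}(X_\varepsilon)\approx(1-\varepsilon)^2(\Sigma-\theta I)_+ ,\tag{3}$$
where the level $\theta$ cuts off a fraction of about $2\varepsilon$ of the variance. Modes below $\theta$ are removed exactly. Without symmetry, the dimension of the support is still bounded by the number of modes above $\theta$, plus one. Theorem 3.2 shows that much smaller perturbations already destroy the density of the forecast, including restrictions on moments under the fair score.

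Earlier work describes the minimizer in special cases. In one dimension it is a truncation of the truth; compare [9]. For isotropic Gaussian truth, De Bortoli et al. [8] find the best *Gaussian* forecast, which is a rescaling of the truth. The expansions in [15, 19] evaluate the distance between given distributions.

In potential theory, $X_\varepsilon$ is a Riesz equilibrium measure in an external field. Collapse onto a sphere is known for certain radial fields [5, 6, 12], and [5] asks when dimension reduction occurs. See [20] for equilibrium on a prescribed domain. Balagué et al. [1] use second order optimality conditions to bound the dimension of minimizers from below. We use such conditions for an upper bound, in fields with no symmetry. Finally, [4, 17] show that sufficiently regular critical points of the unperturbed energy distance agree with the target. Theorem 3.2 is a stable counterpart, which tolerates Lagrange multipliers of any size.

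Section 2 derives (3) heuristically. Section 3 states, discusses and proves the main results. Section 4 proves a converse.

## 2 Intuition from a second order expansion

Throughout, put
$$\lambda:=1-\varepsilon,\qquad a:=\lambda^2,\qquad \rho^2:=\frac a{2-a},\qquad\gamma:=\frac{1-a}{2-a}.$$

When $d=1$ and $F,G$ are the distribution functions of $X,Y$, we have $J_\varepsilon=\int[\lambda F^2-(2G-\varepsilon)F+G]$. The minimizer is $F=(G-\varepsilon/2)/\lambda$, clipped to $[0,1]$. For continuous $G$ it trims mass $\varepsilon/2$ from each tail, and its total variation error is $\varepsilon$.

High dimension is different. The rest of this section is heuristic and is not used in the proofs. Let $X,Y$ be centered, with $\mathbb E|Y|^2=1$ and $\mathbb E|X|^2=t$. Expand each square root in (1) about the mean of its argument. The leading term $\sqrt{1+t}-\frac\lambda2\sqrt{2t}$ is minimized at $t=\rho^2$. At this $t$, the part of the corrector that depends on $X$ is
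$$\frac1{8a(1+\rho^2)^{3/2}}\Big[(1-a)\,\mathrm{Var}\,|X|^2+2\,\|\mathrm{Cov}(X)-a\Sigma\|_F^2\Big].\tag{4}$$

For Gaussian $X$ we have $\mathrm{Var}|X|^2=2\|\mathrm{Cov}(X)\|_F^2$, and (4) is minimized by $\mathrm{Cov}(X)=\rho^2\Sigma$. This is the rescaling found in [8].

A general $X$ does better. It removes the first term by moving onto a sphere. It then takes the positive semidefinite matrix of trace $\rho^2$ closest to $a\Sigma$. Since $\rho^2=a(1-\gamma)<a$, this matrix has the form (3).

## 3 The minimizing forecast in high dimension

### 3.1 Statement of results

Let $Y$ have mean $\bar Y$ and covariance $\Sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$ and trace $\tau\in(0,\infty)$. Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and set
$$R_x:=\frac{|Y-x|}{(\mathbb E|Y-x|^2)^{1/2}}.$$

**Assumptions 3.1.**

(i) *Effective dimension $n\ge1500$:* for all $x\in\mathbb R^d$ and $1\le p\le n$,
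$$\|R_x^2-1\|_p\le\sqrt{p/n}\qquad\text{and}\qquad\|R_x^{-2}-1\|_p\le\sqrt{p/n}.$$

(ii) *Bounded kurtosis:* $\|e\cdot(Y-\bar Y)\|_4\le K\|e\cdot(Y-\bar Y)\|_2$ for all $e\in\mathbb R^d$.

(iii) *(Optional) Sign symmetry:* in some eigenbasis of $\Sigma$, the law of $Y-\bar Y$ is unchanged when the sign of any one coordinate is reversed.

For $0<\varepsilon<1$ the minimizer $X_\varepsilon$ exists and is unique in law, by Lemma 3.5.

**Theorem 3.1 (Collapse).** *There are constants $C_0,C_1$, depending only on $K$, such that the following holds. Assume (i) and (ii), and let $0<\varepsilon\le1/2$ satisfy $\gamma>C_0/\sqrt n$. Define $\theta>0$ and $r$ by*
$$\sum_j\min(\sigma_j,\theta)=\Big(\gamma-\frac{C_0}{\sqrt n}\Big)\tau,\qquad r:=\#\{j:\sigma_j>\theta\}.\tag{5}$$
*Then the support of $X_\varepsilon$ is compact and has Hausdorff dimension at most $r+1$.*

*If (iii) also holds, then $X_\varepsilon-\bar Y$ lies in the span of the first $r$ eigenvectors, and*
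$$\Big||X_\varepsilon-\bar Y|^2-\rho^2\tau\Big|\le\frac{C_1\tau}{\varepsilon n}\ \text{ a.s.},\qquad\big\|\mathrm{Cov}(X_\varepsilon)-a(\Sigma-\theta I)_+\big\|_{\rm tr}\le\frac{C_1\tau}{\sqrt n},$$
*where $\|\cdot\|_{\rm tr}$ is the trace norm.*

The next result covers much smaller $\varepsilon$, including $\varepsilon=0$, and allows restrictions on the model.

**Theorem 3.2 (Many moments or no density).** *Assume (i). Let $\ell=\lfloor n/1500\rfloor$, $0\le k\le\ell$ and $0\le\varepsilon<1$. Suppose $X$ has finite moments of degree $k$, and minimizes $J_\varepsilon$ among forecasts sharing its moments of degree at most $k$. Then at least one of the following holds.*

*(a) $X$ lies almost surely in a set of Hausdorff dimension at most $d-1$.*

*(b) $\varepsilon\le e^{-\ell}$, and every polynomial $f$ of degree at most $\ell$ with $\|f(X)\|_2<\infty$ satisfies*
$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le2e^{-\ell/2}\big(\|f(X)\|_2+\|f(Y)\|_4\big).$$

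The case $k=0$ is the unconstrained problem.

**Corollary 3.3.** *Assume (i), and let $e^{-\ell}<\varepsilon<1$. Then $X_\varepsilon$ is singular. If $Y$ has a density, their total variation distance is one.*

### 3.2 On satisfying Assumptions 3.1

Condition (i) says that the distance from $Y$ to any fixed point is concentrated. It implies that $Y$ has no atoms. It also implies $d>2n$, because $\mathbb E|Y-x|^{-2n}$ is locally integrable in $x$.

**Lemma 3.4.** *Let $G$ be a centered Gaussian with $\mathbb E|G|^2=1$ and largest covariance eigenvalue $1/m$. Let $\Phi$ be an $L$-bi-Lipschitz bijection of $\mathbb R^d$. Then $Y=\Phi(G)$ satisfies the inequalities in (i) with $n=c_Lm$.*

*Proof.* We may assume $m$ is large. Let $s_j\le1/m$ be the eigenvalues of $\mathrm{Cov}(G)$. For any $g$,
$$\mathbb Ee^{-t|G-g|^2}\le\prod_j(1+2ts_j)^{-1/2}\le(1+2t/m)^{-m/2}.$$
Integrating against $t^{p/2-1}$ gives $\mathbb E|G-g|^{-p}\le C^p$ for $1\le p\le m/4$.

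If $|g|\ge4$, then $\mathbb P(|G|>|g|/2)\le e^{-m|g|^2/32}$. Cauchy–Schwarz then improves the bound to $(C/|g|)^p$ for $p\le m/64$. Taking $x=\Phi(g)$, we obtain $\|R_x^{-1}\|_p\le C_L$ in this range.

Next, $R_x$ is an $L^2m^{-1/2}$-Lipschitz function of a standard Gaussian vector, and $\mathbb ER_x^2=1$. Gaussian concentration gives $\|R_x-1\|_p\le C_L\sqrt{p/m}$. Hölder's inequality finishes the proof. ∎

Thus every Gaussian with $\tau/\sigma_1$ large satisfies (i)–(iii), with $n=c\tau/\sigma_1$. The lemma also covers skewed laws, such as the sinh–arcsinh transforms used in [15]. Condition (ii) holds for log-concave laws, and for linear images of independent coordinates with bounded kurtosis.

### 3.3 Interpretation and applications

#### 3.3.1 Finite ensembles and power law spectra

For the standard $N$-member score, Theorem 3.1 applies once $n\ge CN^2$. Table 1 gives the size of the effect.

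| $N$ | 2 | 4 | 10 | 50 |
|---|---|---|---|---|
| Fraction of variance retained, $\rho^2$ | 0.14 | 0.39 | 0.68 | 0.92 |
| Fraction of variance under the level, $\gamma$ | 0.43 | 0.30 | 0.16 | 0.04 |

*Table 1: Limits as $n\to\infty$, with $\varepsilon=1/N$.*

Take Gaussian truth with $\sigma_j=(j+m)^{-p}$, where $p>1$ and $d\ge m\ge C_pN^2$. Then $n\ge c_pm$ and $\tau\ge c_pm^{1-p}$. By (5),
$$\frac{\tau}{4N}\le r\sigma_r+\sum_{j>r}\sigma_j\le\frac p{p-1}(r+m)^{1-p},\qquad\text{so}\qquad r\le C_p\,m\,N^{1/(p-1)}.$$
This bound does not depend on $d$. Beyond a fixed resolution, the optimal forecast has no spread at all in newly resolved scales. An analysis restricted to Gaussian forecasts misses this.

The dimension bound is sharp to within two. If $Y$ is Gaussian and $\sigma_1=\dots=\sigma_r$, uniqueness makes $X_\varepsilon$ invariant under rotations of those modes. Its support then contains a sphere of dimension $r-1$.

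#### 3.3.2 Models that cannot match a moment

Consider any constraint or penalty that depends only on moments of degree at most $\ell$. Examples are a bound on the variance, a penalty on the power spectrum, and an auxiliary mean squared error loss. A minimizer is in particular optimal among forecasts with its own moments, so Theorem 3.2 applies.

For instance, minimize the fair score over forecasts with diagonal covariance and $\mathbb E|X|^4\le M$. A minimizer exists by weak compactness. It is singular unless the off-diagonal covariances of $Y$ are exponentially small.

These are statements about exact minimizers. We make no claim about how quickly training approaches them, and we have not optimized constants.

### 3.4 Proof of Theorem 3.1

Write $X=X_\varepsilon$, and define
$$U(x):=\mathbb E|x-Y|-\lambda\mathbb E|x-X|,\qquad V(x):=\mathbb E\frac1{|x-Y|}-\lambda\mathbb E\frac1{|x-X|},$$
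$$M_Z(x):=\mathbb E\frac{(x-Z)(x-Z)^T}{|x-Z|^3},\qquad H:=VI-M_Y+\lambda M_X.$$
The support lies in the minimum set of $U$, and $H$ is the Hessian there. We bound the curvature of $U$ from below in the radial direction. A trace identity then forces positive curvature along the weak modes.

**Lemma 3.5 (Optimality).** *Let $\mathbb E|Y|<\infty$ and $0<\varepsilon<1$. Then $J_\varepsilon$ has a unique minimizer, and*
$$\lambda\mathcal D^2(X,Y)+\varepsilon\mathbb E|X-Y|\le\varepsilon\mathbb E|Y-Y'|.\tag{6}$$
*Its support is compact, and $U$ equals its global minimum $U_*$ there. Under (i), at every support point $x$ we have $V\ge0$, $H\succeq0$,*
$$\mathbb E\frac{x-Y}{|x-Y|}=\lambda\mathbb E\frac{x-X}{|x-X|},\qquad U(x+h)=U_*+\tfrac12h\cdot Hh+o(|h|^2).\tag{7}$$

*Proof.* Up to a constant, $J_\varepsilon$ is the left side of (6). Its sublevel sets are tight. By (2) and Fatou's lemma, it is weakly lower semicontinuous and strictly convex in the law of $X$. This gives existence and uniqueness. Comparison with the true law gives (6).

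Mixing a small point mass at $x$ into the forecast shows $U(x)\ge\mathbb EU(X)$. By continuity, equality holds on the support. Compactness follows from
$$U(x)\ge\varepsilon|x|-\mathbb E|Y|-\mathbb E|X|.$$

For the last claim, consider $t^{-2}\sum_j(|z+te_j|+|z-te_j|-2|z|)$. It lies between $0$ and $C_d/|z|$, and tends to $(d-1)/|z|$ as $t\to0$, which is infinite at $z=0$. The corresponding differences of $U$ are nonnegative at a minimum. Dominated convergence for $Y$ and Fatou's lemma for $X$ give $V\ge0$. In particular $\mathbb E|x-X|^{-1}<\infty$, and $X$ has no atoms.

The second order Taylor remainder of $|z+h|$ is at most $C|h|^2/|z|$ for all $h$. By dominated convergence, $U$ has a second order expansion at $x$ with Hessian $H$. Minimality gives (7) and $H\succeq0$. ∎

We also need a standard covering argument; compare [16, Lemma 15.13].

**Lemma 3.6 (Cones).** *Let $Z\subset\mathbb R^d$. Suppose each $x\in Z$ has a subspace $W$ of codimension at most $k$, and an $\eta>0$, such that $\mathrm{dist}(y-x,W)\ge\eta|y-x|$ for all $y\in Z$ with $|y-x|<\eta$. Then $Z$ has Hausdorff dimension at most $k$.*

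*Proof.* After decreasing $\eta$, we may take it rational and take $W$ from a countable dense family. Split $Z$ into countably many pieces on which $(W,\eta)$ is constant and whose diameter is below $\eta$. On each piece, projection onto $W^\perp$ has a Lipschitz inverse. ∎

Now normalize $\bar Y=0$ and $\tau=1$, and set
$$s=|x|^2,\qquad S=|X|^2,\qquad b=1+s,\qquad b_0=1+\rho^2,\qquad\delta=\frac1{\varepsilon\sqrt n}.$$
Note that $2\rho^2=ab_0$ and $|x-Y|=\sqrt b\,R_x$. Since $\varepsilon\le1-a\le2\varepsilon$, the hypothesis gives $n^{-1/2}\le\delta\le2/C_0$. We may therefore assume $\delta$ is small. The constants $c,C$ and those in $O(\cdot)$ are absolute.

By (6), $\mathbb E|X|\le\mathbb E|X-Y|\le\sqrt2$. Hence $U_*\le\sqrt2$, and $|x|\le4/\varepsilon$ on the support.

Expand $t^{q/2}$ about $t=1=\mathbb ER_x^2$. Condition (i) and Hölder's inequality give, for $q\in\{1,-1,-3\}$ and unit $e$,
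$$|\mathbb ER_x^q-1|\le\frac Cn,\qquad\|R_x^q-1\|_2\le\frac C{\sqrt n},\qquad\|e\cdot Y\|_4\le\frac2{\sqrt n}.\tag{8}$$
The last bound uses $R_{-e}^2-R_e^2=2e\cdot Y$. Since $\mathrm{Var}|Y|^2\le2/n$, we also get
$$\mathbb E|Y-Y'|\ge(1-C/n)\,\mathbb E\sqrt{1+|Y|^2}\ge\sqrt2-C/n.$$
Finally, (ii), (8) and Cauchy–Schwarz give, for every vector $f$,
$$b^{3/2}\,\mathbb E\frac{(f\cdot Y)^2}{|x-Y|^3}\le(1+\kappa)\,f\cdot\Sigma f,\qquad\kappa:=\frac{CK^2}{\sqrt n}.\tag{9}$$
Taking $C_0\ge CK^2$ ensures $\kappa\le1$.

**Lemma 3.7 (The minimum value).** $U_*\ge U_0:=(1-C\delta)(1-a)\sqrt{b_0}$.

*Proof.* Put $\phi(\lambda)=\sqrt{1-\lambda^2/2}=b_0^{-1/2}$. Use as a competitor an independent copy $X_0$ of $\rho Y$. By Jensen's inequality,
$$J_\varepsilon(X)\le\sqrt{b_0}-\lambda\rho/\sqrt2+C/n=\phi(\lambda)+C/n.$$

For a lower bound, $\mathcal D^2(X,X_0)\ge0$ and (8) give
$$\tfrac12\mathbb E|X-X'|\le\mathbb E\sqrt{S+\rho^2}-\rho/\sqrt2+C/n,\qquad\mathbb E|X-Y|\ge\mathbb E\sqrt{1+S}-C/n.$$
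The derivative of $\sqrt{1+s}-\lambda\sqrt{s+\rho^2}$ has the sign of $(1-a)(s-\rho^2)$, so its minimum is $(1-a)\sqrt{b_0}$. Combining these facts,
$$\mathbb E|X-Y|-\tfrac\lambda2\mathbb E|X-X'|\ge\phi(\lambda)-C/n.$$

This lower bound used only $\mathbb E|X|\le\sqrt2$. It therefore holds for the same $X$ with $\lambda$ replaced by $\lambda+n^{-1/2}\le1$, and $\rho$ changed accordingly. Subtracting that version from the upper bound gives
$$\tfrac12\mathbb E|X-X'|\le-\phi'(\lambda)+\frac C{\sqrt n}=\frac\lambda2\sqrt{b_0}+\frac C{\sqrt n}.$$
Thus $U_*=J_\varepsilon(X)-\frac\lambda2\mathbb E|X-X'|\ge(1-a)\sqrt{b_0}-C/\sqrt n$. ∎

**Lemma 3.8 (Radial curvature).** *Every support point has $s\ge1/8$ and, with $e=x/|x|$,*
$$b^{3/2}\,e\cdot He\ge\gamma-C/\sqrt n.$$

*Proof.* Jensen's inequality, $V\ge0$ and (8) give $\lambda\mathbb E|x-X|\ge a\sqrt b\,(1-C/n)$. Hence $U_*\le\sqrt b\,(1-a+C/n)$. Lemma 3.7 now gives $s\ge\rho^2-C\delta\ge1/8$, since $\rho^2\ge1/7$.

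By (8) and $\bar Y=0$,
$$\mathbb E\frac{e\cdot(x-Y)}{|x-Y|}=\sqrt{\frac sb}\,\big(1+O(1/n)\big),\qquad e\cdot M_Ye=\frac s{b^{3/2}}\big(1+O(1/n)\big).$$
Also $\lambda\mathbb E|x-X|=\mathbb E|x-Y|-U_*\le\sqrt b-U_0$. By Cauchy–Schwarz and (7),
$$\lambda\,e\cdot M_Xe\ge\frac{\Big(\lambda\mathbb E\frac{e\cdot(x-X)}{|x-X|}\Big)^2}{\lambda\mathbb E|x-X|}\ge\frac sb\cdot\frac{1-C/n}{\sqrt b-U_0}.$$
Since $V\ge0$ and $U_0<0.81$, it follows that
$$b^{3/2}e\cdot He\ge s\Big[\frac{U_0}{\sqrt b-U_0}-\frac Cn\Big]\ge(1-C\delta)\frac{sU_0}{\sqrt{1+s}-U_0}.$$
The second step uses $U_0/\sqrt b\ge c\varepsilon^2$ and $1/n=\varepsilon^2\delta^2$.

The last fraction increases with $s$, because $U_0<1$. Inserting $s\ge\rho^2-C\delta$ gives the lower bound $(1-C\delta)\rho^2(1-a)/a=(1-C\delta)\gamma$. Finally, $\gamma\delta\le2/\sqrt n$. ∎

*Proof of Theorem 3.1.*

**Step 1: the level.** Fix a support point and put $B=M_Y-\lambda M_X$. Then $\mathrm{Trace}\,B=V$ and $H=VI-B$. So for any orthonormal basis $(f_j)$ of $x^\perp$,
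$$e\cdot He=\sum_jf_j\cdot Bf_j.$$
We have $B\preceq VI$ because $H\succeq0$, and $B\preceq M_Y$ because $M_X\succeq0$. Choose the $f_j$ to diagonalize the compression of $\Sigma$ to $x^\perp$. By (9) and eigenvalue interlacing,
$$b^{3/2}e\cdot He\le\sum_j\min\big((1+\kappa)\sigma_j,\ b^{3/2}V\big).$$
If $b^{3/2}V\le(1+\kappa)\theta$, then by (5) the right side is at most $\gamma-C_0/\sqrt n+\kappa$. This contradicts Lemma 3.8 when $C_0$ is large. Therefore
$$b^{3/2}V>(1+\kappa)\theta\quad\text{on the support.}\tag{10}$$

**Step 2: the dimension.** Let $T$ be the span of the eigenvectors with $\sigma_j\le\theta$. By (9) and (10), the form $H\succeq VI-M_Y$ is positive definite on $W=T\cap x^\perp$. By (7), $U(x+h)>U_*$ for all small $h\ne0$ in a narrow cone around $W$. Such points are outside the support. Since $W$ has codimension at most $r+1$, Lemma 3.6 proves the first claim.

**Step 3: the weak modes vanish.** Assume (iii) and work in that basis. By uniqueness $X$ is sign symmetric too, so it is centered with diagonal covariance. For $A>2|t|$,
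$$\frac t2\Big[(A-2t)^{-1/2}-(A+2t)^{-1/2}\Big]=t^2\cdot\frac12\int_{-1}^1(A+2t\xi)^{-3/2}d\xi.$$
By convexity, the average on the right lies between the value of the integrand at $\xi=0$ and the mean of its endpoint values.

Apply this with $t=x_jZ_j$ and $A=|x-Z|^2+2t$, for $Z=Y$ and $Z=X$. For $X$, also apply Jensen's inequality to the remaining signs. We get
$$\mathbb E\frac{x_jY_j}{|x-Y|}\le x_j^2\,\mathbb E\frac{Y_j^2}{|x-Y|^3},\qquad\mathbb E\frac{x_jX_j}{|x-X|}\ge x_j^2\,\mathbb E\frac{X_j^2}{(s+S)^{3/2}}.$$
The first identity in (7), with (9), now gives
$$Vx_j^2+\lambda\mathbb E\frac{x_jX_j}{|x-X|}=\mathbb E\frac{x_jY_j}{|x-Y|}\le(1+\kappa)b^{-3/2}\sigma_jx_j^2.\tag{11}$$
If some support point has $x_j\ne0$, divide by $x_j^2$ and use (10):
$$0\le\lambda b^{3/2}\,\mathbb E\frac{X_j^2}{(s+S)^{3/2}}<(1+\kappa)(\sigma_j-\theta).\tag{12}$$
Thus $X_j=0$ whenever $\sigma_j\le\theta$.

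**Step 4: the shell.** Sum (11) over $j$, and use $\sigma_j\le4/n$ from (8). Both terms on the left are nonnegative, so
$$V\le\frac{C}{nb^{3/2}},\qquad\mathbb E\frac{x\cdot X}{|x-X|}\le\frac{Cs}{nb^{3/2}}.$$
Write $|x-X|^{-1}=(s+S)^{-1/2}(1-z)^{-1/2}$, with $z=2x\cdot X/(s+S)$. The Taylor coefficients of $(1-z)^{-1/2}$ are positive and decreasing, and odd powers of $z$ cancel by symmetry. Comparing even powers,
$$0\le\mathbb E\frac1{|x-X|}-\mathbb E\frac1{\sqrt{s+S}}\le\frac2s\,\mathbb E\frac{x\cdot X}{|x-X|}.$$
Together with (8), these bounds show that every support point satisfies
$$F(s):=\lambda\mathbb E\sqrt{\frac{1+s}{s+S}}=1+O(1/n).$$

In the variable $u=1/(1+s)$, the function $F=\lambda\mathbb E(1+(S-1)u)^{-1/2}$ is convex and equals $1-\varepsilon$ at $u=0$. Compare its secant slopes at two support points with $s_1>s_2$:
$$(\varepsilon-C/n)(1+s_1)\le(\varepsilon+C/n)(1+s_2).$$
Hence $1+S=(1+s)(1+O(1/(\varepsilon n)))$ almost surely. Substituting into $F$ gives $2s/(1+s)=a+O(1/(\varepsilon n))$, that is, $s=\rho^2+O(1/(\varepsilon n))$.

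**Step 5: the covariance.** Put $v_j=\mathbb EX_j^2$ and $w_j=a(\sigma_j-\theta)_+$. Since $1/(\varepsilon n)\le n^{-1/2}$, Step 4 gives
$$\lambda b^{3/2}(s+S)^{-3/2}=a^{-1}+O(n^{-1/2}),\qquad\sum_jv_j=\rho^2+O(n^{-1/2}).$$
By (12), $v_j\le(1+\kappa)(1+C/\sqrt n)w_j$ for all $j$. By (5), $\sum_jw_j=\rho^2+aC_0/\sqrt n$. Therefore
$$\sum_j|v_j-w_j|=2\sum_j(v_j-w_j)_++\sum_j(w_j-v_j)\le\frac{C_1}{\sqrt n}.\qquad∎$$

### 3.5 Proof of Theorem 3.2

Let $P,Q$ be the laws of $X,Y$, and put $\nu=Q-\lambda P$. If (a) fails, we find one point at which many derivatives of the potential of $\nu$ vanish. A one-sided polynomial, as in the Chebyshev–Markov–Stieltjes inequalities, then gives (b).

**Lemma 3.9 (A flat point).** *If (a) fails, then after a translation $\int|y|^{-8\ell}d(P+Q)<\infty$, and*
$$\int f(y)\,|y|^{1-2t}\,d\nu(y)=0\tag{13}$$
*for every polynomial $f$ of degree at most $2\ell$ and every integer $t\in[2\ell,4\ell-1]$.*

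*Proof.* Put $G(x)=\int\frac{x-y}{|x-y|}d\nu(y)$, with $0/0=0$. Let $v$ be a smooth compactly supported vector field. The derivative of $J_\varepsilon(X+tv(X))$ at $t=0$ is $\mathbb E[G(X)\cdot v(X)]$. Indeed, $Y$ has no atoms, and the event $X=X'$ contributes nothing.

Let $f_i$ be the monomials of degrees $1,\dots,k$. The functionals $L_i(v)=\mathbb E[\nabla f_i(X)\cdot v(X)]$ are linearly independent. Otherwise $X$ would lie in the zero set of a nonzero polynomial, and (a) would hold.

Choose $v_j$ with $L_i(v_j)=\delta_{ij}$. If all $L_i(v)$ vanish, the implicit function theorem gives $t_i=O(t^2)$ such that $X+tv(X)+\sum t_iv_i(X)$ has the same moments as $X$ up to degree $k$. Minimality gives $\mathbb E[G(X)\cdot v(X)]=0$. So there is a polynomial $g$ of degree at most $k$ for which
$$Z:=\{G+\nabla g=0\}\quad\text{has}\quad P(Z)=1.$$

Call $x$ regular if $\int|x-y|^{-8\ell}d(P+Q)(y)<\infty$. For a finite measure $\mu$ and $q>0$, the set where $\limsup_{t\to0}t^{-q}\mu(B(x,t))=\infty$ has zero $q$-dimensional Hausdorff measure [16, Theorem 6.9]. Applying this with each $q>8\ell$, the non-regular points form a set of dimension at most $8\ell\le d-1$.

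Expand $(z+h)/|z+h|$ in $h$ to degree $8\ell-1$. The remainder is at most $C_{d,\ell}(|h|/|z|)^{8\ell}$. For $|h|\le|z|/2$ this is Taylor's theorem, and for larger $h$ each term obeys the bound separately. Thus at a regular point, $G+\nabla g$ has an expansion with remainder $O(|h|^{8\ell})$. Its coefficients are obtained by differentiating under the integral.

Suppose this expansion is nonzero at $x\in Z$. Let $p$ be its lowest nonzero homogeneous part, and pick $e$ with $p(e)\ne0$. Near $x$, a narrow double cone around $\mathbb Re$ contains no other point of $Z$. By Lemma 3.6, such points $x$ form a set of dimension at most $d-1$.

Since (a) fails, the expansion vanishes at some regular point, which we move to the origin. As $\deg g\le k$, we obtain $\int q(\partial)|y|\,d\nu=0$ for every homogeneous polynomial $q$ of degree $j\in(k,8\ell]$.

Now $q(\partial)|y|=\tilde q(y)|y|^{1-2j}$, with $\tilde q$ a homogeneous polynomial of degree $j$. Because $j\le d$, this also holds in the sense of distributions. If $\tilde q=0$, the Fourier transform gives $q(\omega)|\omega|^{-d-1}=0$ away from the origin, so $q=0$. The map $q\mapsto\tilde q$ is therefore injective, hence onto.

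For $f$ homogeneous of degree $i\le2\ell$, choose $\tilde q=f\,|y|^{2(t-i)}$. Its degree $2t-i$ lies in $(k,8\ell]$, and (13) follows. ∎

*Proof of Theorem 3.2.* Suppose (a) fails, and translate as in Lemma 3.9. Put $u=\mathbb E|Y|^2/|y|^2$ and $\alpha=2\ell-\frac12$. With $(\alpha)_i$ the rising factorial, define
$$\psi(y):=1-u^\alpha\sum_{i=0}^{2\ell-1}\frac{(\alpha)_i}{i!}(1-u)^i=\frac{(\alpha)_{2\ell}}{(2\ell-1)!}\int_u^1v^{\alpha-1}(1-v)^{2\ell-1}dv.$$
The two expressions agree at $u=1$ and have the same derivative. Since $2\ell-1$ is odd, the integral shows
$$0\le\psi\le16^\ell\max(1,u)^{2\ell}(1-u)^{2\ell}.$$
At $y=Y$ we have $u=R_0^{-2}$. Hölder's inequality and (i) with $p=8\ell$ give
$$\eta:=\|\psi(Y)\|_2\le16^\ell\,4^\ell\,(8\ell/n)^\ell\le e^{-\ell}.$$

The function $1-\psi$ is a linear combination of the powers of $|y|$ in (13). So for $\deg F\le2\ell$ with $F(X)$ integrable,
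$$\lambda\mathbb EF(X)-\mathbb EF(Y)=\lambda\mathbb E[(F\psi)(X)]-\mathbb E[(F\psi)(Y)].$$
Taking $F=1$ gives $\varepsilon+\lambda\mathbb E\psi(X)=\mathbb E\psi(Y)\le\eta$. In particular $\varepsilon\le e^{-\ell}$.

Taking $F=f^2$ gives
$$\lambda\mathbb E[(f^2\psi)(X)]\le\|f(X)\|_2^2+\eta\|f(Y)\|_4^2.$$
Finally take $F=f$, and apply Cauchy–Schwarz with the weight $\psi\ge0$:
$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le\varepsilon\|f(X)\|_2+\sqrt\eta\,\big(\|f(X)\|_2+\|f(Y)\|_4\big)+\eta\|f(Y)\|_2.$$
This implies (b). ∎

## 4 Verification of the exponential threshold

We now check that the exponential scale in Corollary 3.3 is nearly correct. In odd dimension, a sufficiently small $\varepsilon$ leaves the bulk of the distribution unchanged up to normalization. The proof is a local energy method, in the spirit of Bernis [2].

**Theorem 4.1 (Exact recovery).** *There is an absolute $C$ such that the following holds for odd $d\ge3$. Suppose $Y$ has density at least $q_0>0$ on $B(x_0,2)$, and put $L=\mathbb E|Y-x_0|$. If*
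$$0<\varepsilon\le\min\big\{\tfrac12,\ d^{-Cd}q_0^2(1+L)^{-2}\big\},$$
*then the laws $P$ of $X_\varepsilon$ and $Q$ of $Y$ satisfy $(1-\varepsilon)P=Q$ on $B(x_0,1)$.*

**Corollary 4.2.** *Let $Y\sim\mathcal N(0,I_d)$, with $d$ large and odd, and let $0<\varepsilon<1$. The total variation distance between $X_\varepsilon$ and $Y$ equals one if $\varepsilon\ge e^{-cd}$. It is at most $e^{-2d}$ if $\varepsilon\le d^{-Cd}$.*

The first claim is Corollary 3.3. For the second, apply Theorem 4.1 at every $|x_0|\le3\sqrt d$, and use $\mathbb P(|Y|>3\sqrt d)\le e^{-2d}$. We leave open the factor $\log d$ between the two exponents, and the converse for even $d$.

Put $m=(d+1)/2$. Below, $A_1,A_2,A_3$ denote quantities of the form $d^{Cd}$.

**Lemma 4.3.** *Let $u$ be real and smooth, with $u$ and all its derivatives of polynomial growth. Then*
$$u(0)^2\le2\int e^{-|y|^2}u\,(-\Delta)^mu\,dy+A_1\int e^{-|y|^2/4}u^2\,dy.$$

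*Proof.* Let $g(y)=e^{-|y|^2/2}$ and $v=gu$. The windowed Fourier transform
$$Tv(z,\xi)=\pi^{-d/4}(2\pi)^{-d/2}\int g(y-z)e^{-i\xi\cdot y}v(y)\,dy$$
is an $L^2$ isometry. It equals a constant times $g(z)\,\widehat{gv}(\xi+iz)$. With $p(\zeta)=(\sum_j\zeta_j^2)^m$, it follows that
$$\int g^2u\,(-\Delta)^mu=\int v\,g^{-1}(-\Delta)^m(gv)=\iint p(\xi+iz)\,|Tv|^2\,dz\,d\xi.$$
Separating the cases $|z|\le|\xi|/(8m)$ and $|z|>|\xi|/(8m)$ gives
$$\mathrm{Re}\,p(\xi+iz)\ge\tfrac12|\xi|^{2m}-2(9m|z|)^{2m}.$$

The two marginals of $|Tv|^2$ are $(2\pi)^{-d}|\hat v|^2$ and $v^2$, each convolved with $\mathcal N(0,I/2)$. Jensen's and Minkowski's inequalities give
$$\iint|\xi|^{2m}|Tv|^2\ge(2\pi)^{-d}\int|\xi|^{2m}|\hat v|^2,\qquad\iint|z|^{2m}|Tv|^2\le\int(|y|+2\sqrt d)^{2m}v^2.$$
Finally, Cauchy–Schwarz gives $v(0)^2\le(2\pi)^{-d}\int(1+|\xi|^{2m})|\hat v|^2$. Combine these bounds with $(|y|+2\sqrt d)^{2m}e^{-3|y|^2/4}\le d^{Cd}$. ∎

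*Proof of Theorem 4.1.* Let $u=U-U_*\ge0$, as in Lemma 3.5. In distributions,
$$(-\Delta)^mu=\Lambda(\lambda P-Q),\qquad\Lambda=2(2\pi)^d/c_d\ge1,$$
and $u=0$ on the support of $P$. Define $I(x,h)=h^{-d}\int e^{-|y-x|^2/h^2}u^2\,dy$. Apply Lemma 4.3 to mollifications of $u(x+h\,\cdot)$, and pass to the limit using the continuity of $u$. The term involving $P$ vanishes. After enlarging $A_1$,
$$u(x)^2+h\int e^{-|y-x|^2/h^2}u\,dQ\le A_1I(x,2h).\tag{14}$$

Fix $x\in B(x_0,1)$ and $h\le h_0:=1/(3\sqrt d)$. If $|y-x|\le3\sqrt d\,h$, then $I(y,\sqrt2h)\le C^dI(x,2h)$. So (14) gives $u\le A_2I(x,2h)^{1/2}$ on this ball.

Split the integral $I(x,h)$ at the boundary of the ball. Inside, use this bound, the density bound and (14). Outside, compare the two Gaussian weights. The result is
$$I(x,h)\le\Big[\frac{A_1A_2\,I(x,2h)^{1/2}}{q_0h^{d+1}}+2^de^{-27d/4}\Big]I(x,2h).$$
For a suitable $A_3$, the bracket is at most $4^{-d-1}$ whenever
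$$I(x,2h)^{1/2}\le q_0(2h)^{d+1}/A_3.\tag{15}$$
In that case (15) also holds with $h/2$ in place of $h$. So if it holds at $h_0$, then $I(x,2^{-j}h_0)\to0$, and (14) gives $u(x)=0$.

It remains to check (15) at $h_0$. By (6), $\mathcal D^2(X_\varepsilon,Y)\le4\varepsilon L$ and $\mathbb E|X_\varepsilon-x_0|\le3L$. Choose a support point $x'$ with $|x'-x_0|\le3L$. Apply Cauchy–Schwarz for the quadratic form (2) to $P-Q$ and $\delta_y-\delta_{x'}$. This gives
$$u(y)=U(y)-U(x')\le2\mathcal D(X_\varepsilon,Y)\,|y-x'|^{1/2}+\varepsilon|y-x'|\le C\sqrt\varepsilon\,(L+|y-x_0|).$$
Hence $I(x,2h_0)^{1/2}\le C^d\sqrt\varepsilon\,(1+L)$, and the hypothesis on $\varepsilon$ implies (15).

Thus $u=0$ on $B(x_0,1)$, and so $\lambda P=Q$ there. ∎

## References

1. D. Balagué, J. A. Carrillo, T. Laurent and G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209, 2013.
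2. F. Bernis. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$. *Comm. Partial Differential Equations* 9, 1984.
3. D. Bouchacourt, M. P. Kumar and S. Nowozin. DISCO Nets: dissimilarity coefficient networks. *NeurIPS*, 2016.
4. S. Boufadène and F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800.
5. D. Chafaï, R. W. Matzke, E. B. Saff, M. Q. H. Vu and R. S. Womersley. Riesz energy with a radial external field: when is the equilibrium support a sphere? arXiv:2405.00120.
6. D. Chafaï, E. B. Saff and R. S. Womersley. Threshold condensation to singular support for a Riesz equilibrium problem. arXiv:2206.04956.
7. T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006. (Chapter 10, the source of the term "reverse water-filling".)
8. V. De Bortoli, A. Galashov, J. S. Guntupalli, G. Zhou, K. Murphy, A. Gretton and A. Doucet. Distributional diffusion models with scoring rules. *ICML*, 2025. arXiv:2502.02483.
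9. M. Di Francesco, M. Fornasier, J.-C. Hütter and D. Matthes. Asymptotic behavior of gradient flows driven by nonlocal power repulsion and attraction potentials in one dimension. *SIAM J. Math. Anal.* 46, 2014.
10. C. A. T. Ferro. Fair scores for ensemble forecasts. *Q. J. R. Meteorol. Soc.* 140, 2014.
11. T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* 102, 2007.
12. J. Hertrich, M. Gräf, R. Beinert and G. Steidl. Wasserstein steepest descent flows of discrepancies with Riesz kernels. *J. Math. Anal. Appl.* 531, 2024.
13. S. Lang et al. AIFS-CRPS: ensemble forecasting using a model trained with a loss function based on the continuous ranked probability score. arXiv:2412.15832.
14. S. Lang, M. Leutbecher and S. Hatfield. On the sensitivity of machine-learned probabilistic weather forecast models to scale-aware scoring rules. arXiv:2607.19161.
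15. I. Langmore. Moment expansions of the energy distance. arXiv:2505.20647.
16. P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.
17. M. Rosenzweig, D. Slepčev and L. Wang. Wasserstein gradient flows of Maximum Mean Discrepancy with energy kernels. arXiv:2608.01182.
18. G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* 143, 2013.
19. J. Yan and X. Zhang. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* 110, 2023.
20. Dimensionality of equilibrium measures for Riesz energies. arXiv:2612.49974.
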